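# Hierarchical Networks that Survive Arbitrary Link Failure Scenarios of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-level network, users are assigned to concentrators, and a backbone must keep the concentrators connected to a root when links fail. We study this design problem for an arbitrary list of failure scenarios, each consisting of at most $k$ links. We show that, for every such list, the cost of a survivable backbone, as a function of the set of concentrators, is approximated by a random tree. The expected loss is $\alpha=(k\log n)^{O(k)}$ on a graph of size $n$, and some instances force a loss exponential in $k$. Suppose now that $k$ is fixed and that transit nodes carry no installation cost. We deduce that the natural cut formulation has a polylogarithmic integrality gap, for arbitrary nonnegative link, opening and assignment costs. We also give a polylogarithmic approximation algorithm when users are homed to a bounded number of concentrators and capacities are installed at concave cost for polynomially bounded traffic.

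**Keywords:** hierarchical network; survivability; shared risk link group; tree embedding; cut inequality; integrality gap

## 1. INTRODUCTION

The design of a two-level telecommunications network involves two decisions. One chooses the concentrators and assigns the users to them. The other builds a backbone that keeps the concentrators connected after a failure. Fouilhoux et al. [11] treat the two together in the 2-edge connected star subgraph problem (2ECSSP), where any single link may fail. They give a cut formulation, study its facets, and observe very small gaps on test instances without installation costs. They suggest survivable access and capacity installation as extensions.

Links that share a duct or a piece of equipment fail together. A more general input is therefore a list of *scenarios*, each a set of links that may fail simultaneously. This is the bulk-robust model of Adjiashvili et al. [2]. It includes edge connectivity of any order, but in general there is no description of the feasible backbones by disjoint paths. To locate the concentrators, one has to understand how the cost of such a backbone depends on their positions.

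Without failures, this dependence is described by the random tree metrics of Fakcharoenphol et al. [10]. On a tree, the location problem is handled by the group Steiner algorithm of Garg et al. [12]. Gupta et al. [14] obtain polylogarithmic approximations for group Steiner and buy-at-bulk problems under a single link failure. Chalermsook et al. [5] consider higher connectivity when one fixed node of each group must be protected, which is what an assignment to a concentrator requires. They give an algorithm for bounded treewidth and report that no nontrivial approximation is known in general graphs for connectivity three or more.

Chen et al. [7], for uniform failures, and Chekuri and Jain [6], for lists of scenarios, give polylogarithmic approximations for a relaxed group problem. There, the node of a group that reaches the root may change with the scenario, so a solution does not provide an assignment. We know of no earlier polylogarithmic guarantee for a fixed assignment and an arbitrary list of scenarios, even when each scenario has two links.

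We prove that the tree description survives arbitrary link failure scenarios of size at most $k$ (Theorem 1). Before any demand is known, one can construct a random tree whose leaves are the candidate sites and whose nodes carry sets of links. The links above a leaf protect that site in every scenario. For every set of sites, the expected cost of the subtree they span is within $\alpha=(k\log n)^{O(k)}$ of the cheapest backbone protecting them. The loss cannot be made smaller than $2^{(k-3)/2}$ (Theorem 2). There are three consequences.

- The natural cut formulation has a polylogarithmic integrality gap for every fixed $k$ (Theorem 3).
- The linear relaxation of [11] has a polylogarithmic gap whenever its installation costs are zero (Corollary 1).
- For fixed $k$, there is a polylogarithmic approximation with bounded multiple homing and concave capacity costs, provided the traffic is polynomially bounded (Theorem 4).

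Throughout, only links fail and all traffic goes to the root. Opening costs are paid at concentrators that serve users, and not at transit nodes. Charging arbitrary costs for all backbone nodes makes the problem Label-Cover hard already for connectivity two [5].

We use several known ideas. Pricing a link by its fundamental cycle in a random spanning tree is due to Gupta et al. [14, 15]; see also [16]. Describing the pieces of a damaged tree by intervals is standard for connectivity oracles [9]. The minimax step follows the approach of Räcke [18] to oblivious routing, and designs fixed before the demand is known are studied in [13]. The main new ingredient is Lemma 3, which decides which sites may share a link.

Section 2 gives the model and the main theorem. Section 3 reduces the relevant cuts to unions of intervals. Section 4 proves the main theorem and the lower bound. Section 5 derives the algorithms, and Section 6 concludes.

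## 2. NOTATION AND MATHEMATICAL MODEL

Let $G=(V,E)$ be a connected undirected graph, possibly with parallel edges, with a root $0$ and edge costs $c\ge 0$. Let $n=|V|+|E|$ and $L=\lceil\log_2 n\rceil+1$. For $S\subseteq V$, the set of edges with exactly one end in $S$ is $\delta(S)$. We write $x(A)=\sum_{e\in A}x_e$ and $cx=\sum_e c_ex_e$.

We are given an explicit nonempty family $\mathcal F$ of *scenarios* $F\subseteq E$ with $|F|\le k$, where $k\ge1$. A set $H\subseteq E$ *protects* a node $j$ if $H\setminus F$ contains a path from $j$ to $0$ for every $F\in\mathcal F$. A *site* is a node other than $0$ that is protected by $E$. We assume that the set $N$ of sites is nonempty. Note that $\delta(S)\setminus F\ne\emptyset$ whenever $S\subseteq V\setminus\{0\}$ contains a site.

Let $M$ be a set of users. Opening a concentrator at $j\in N\cup\{0\}$ costs $f_j\ge0$, and assigning user $i$ to it costs $d_{ij}\ge0$. No triangle inequality is assumed. The *hierarchical survivable design problem* asks for an assignment, and a backbone protecting the concentrators in use, of minimum total cost:

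$$
\begin{aligned}
\min\quad & cx+\sum_j f_jo_j+\sum_{i,j}d_{ij}y_{ij} &&&&(1)\\
\text{s.t.}\quad & \sum_j y_{ij}=1 && \forall i\in M, &&(2)\\
& y_{ij}\le o_j && \forall i\in M,\ j\in N\cup\{0\}, &&(3)\\
& x(\delta(S)\setminus F)\ge\sum_{j\in S\cap N}y_{ij} && \forall i\in M,\ S\subseteq V\setminus\{0\},\ F\in\mathcal F, &&(4)\\
& x,y,o\ \text{ binary}. &&&&(5)
\end{aligned}
$$

Inequalities (4) can be separated by minimum cut computations, so the linear relaxation is solvable in polynomial time. The case $\mathcal F=\{\emptyset\}$ contains the group Steiner tree problem. Hence a polylogarithmic approximation ratio is unavoidable unless NP has quasi-polynomial randomized algorithms [17].

A *protection tree* consists of a laminar family $\mathcal L$ of nonempty subsets of $N$, containing $N$ and all singletons, and of sets $E_I\subseteq E$ for $I\in\mathcal L$, such that

$$\bigcup_{I\in\mathcal L:\ j\in I}E_I\quad\text{protects } j,\qquad \forall j\in N .$$

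A *requirement* is a nondecreasing function $q:2^N\to\mathbb R_+$ with $q(\emptyset)=0$. Its cut polyhedron is

$$\mathcal P(q)=\{x\in\mathbb R_+^E:\ x(\delta(S)\setminus F)\ge q(S\cap N)\quad\forall S\subseteq V\setminus\{0\},\ F\in\mathcal F\}.$$

**Theorem 1.** *Let $\alpha=(Ck\log n)^{2k+5}$, where $C$ is a suitable absolute constant. Given $G$, $c$ and $\mathcal F$, one can sample a protection tree, in time polynomial in the input size and $2^k$, such that every site lies in at most $L$ members of $\mathcal L$ and*

$$\mathbb E\Big[\sum_{I\in\mathcal L}q(I)\,c(E_I)\Big]\le\alpha\, cx \tag{6}$$

*for every requirement $q$ and every $x\in\mathcal P(q)$.*

For $R\subseteq N$, let $\operatorname{opt}(R)$ be the minimum cost of an edge set protecting all of $R$. Take $q(I)=1$ if $I$ meets $R$, and $q(I)=0$ otherwise. Then Theorem 1 gives

$$\operatorname{opt}(R)\le\sum_{I:\,I\cap R\ne\emptyset}c(E_I),\qquad \mathbb E\Big[\sum_{I:\,I\cap R\neq\emptyset}c(E_I)\Big]\le\alpha\operatorname{opt}(R).$$

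The distribution of the tree does not depend on $R$.

## 3. REDUCTION TO INTERVALS

We use the following two published results.

**Fact 1** [1]. *One can sample in polynomial time a spanning tree $T\subseteq E$ such that $\mathbb E[d_T(e)]=O(\log^2 n)\,c_e$ for every $e\in E$. Here $d_T(e)$ is the cost of the path in $T$ between the ends of $e$.*

Edges of cost zero are handled by contracting them before sampling.

**Fact 2** [8]. *Let $\mathcal A$ be a nonempty family of subsets of $E$, and let $z\ge0$ satisfy $z(A)\ge1$ for all $A\in\mathcal A$. For any nonnegative costs, the greedy algorithm finds an edge set that meets every member of $\mathcal A$ and costs at most $1+\ln|\mathcal A|$ times the cost of $z$.*

Fix a spanning tree $T$, rooted at $0$. Let $P_j$ be its path from $j$ to $0$. For $a\in T$, let $V_a$ be the set of nodes below $a$. For $e\notin T$, let $C_e$ be the fundamental cycle of $e$. Define

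$$\hat c_e=c(C_e)=c_e+d_T(e)\quad(e\notin T),\qquad \hat c_e=0\quad(e\in T).$$

List $V\setminus\{0\}$ in depth-first preorder. An *interval* is a set of consecutive nodes in this list, so each $V_a$ is an interval. A subset of $V\setminus\{0\}$ is *simple* if it is a union of at most $k$ intervals. Its maximal intervals are its *blocks*. The first and last nodes of a block are its *ends*. Let

$$\mathcal C=\{(S,F):\ F\in\mathcal F,\ S\subseteq V\setminus\{0\},\ \delta(S)\cap T\subseteq F\}.$$

**Lemma 1.**

(i) *We have $|\mathcal C|\le2^k|\mathcal F|$, and $S$ is simple for every $(S,F)\in\mathcal C$.*

(ii) *If $K\subseteq E$ meets $\delta(S)\setminus F$ for every $(S,F)\in\mathcal C$ with $j\in S$, then $P_j\cup\bigcup_{e\in K\setminus T}C_e$ protects $j$.*

**Proof.** A node lies in $S$ exactly when its tree path to the root crosses $\delta(S)$ an odd number of times. Thus $S$ is the symmetric difference of the intervals $V_a$ with $a\in\delta(S)\cap T$. It is therefore determined by a subset of $F$, and it is a union of at most $k$ intervals. This proves (i).

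For (ii), let $F\in\mathcal F$, and let $S$ be the component of $j$ in $(V,(T\cup K)\setminus F)$. If $0\notin S$, then $(S,F)\in\mathcal C$ and $K$ misses $\delta(S)\setminus F$, a contradiction. So $(T\cup K)\setminus F$ contains a path $Q$ from $j$ to $0$.

The symmetric difference of $Q$, $P_j$ and the cycles $C_e$, $e\in Q\setminus T$, is a subset of $T$ in which all degrees are even. It is therefore empty, and $Q\subseteq P_j\cup\bigcup_{e\in K\setminus T}C_e$. ■

To define $\mathcal L$, list $N$ in the same order and halve the list repeatedly, down to singletons. Every site lies in at most $L$ members of $\mathcal L$. The sites of any interval form a disjoint union of at most $2L$ members, with at most two at each depth.

## 4. POLYHEDRAL ANALYSIS

It remains to choose the sets $E_I$. We first do this for a known demand, and then remove the dependence on the demand by duality. The tree $T$ stays fixed until the last step.

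### 4.1. Levels

Let $\Theta=\{0\}\cup\{2^a:a\in\mathbb Z\}$. We call its elements *levels*. Let $\mathcal S$ consist of the singletons of $E$ and all nonempty sets $\delta(S)\setminus F$ with $S$ simple and $F\in\mathcal F$. There are at most $n^{2k}$ simple sets and at most $n^k$ scenarios. Hence

$$\gamma:=4(3+\log_2n)(1+\ln|\mathcal S|)=O(k\log^2n).$$

The next lemma places the whole value of each cut on one of its edges.

**Lemma 2.** *For every $\nu\in\mathbb R_+^E$ there is $\nu'\in\Theta^E$ such that $\hat c\nu'\le\gamma\,\hat c\nu$ and*

$$\max_{e\in A}\nu'_e\ge\nu(A)\qquad\forall A\in\mathcal S.$$

*In particular, $\nu'\ge\nu$.*

**Proof.** For each positive level $\theta$, let

$$\mathcal S_\theta=\{A\in\mathcal S:\theta/2<\nu(A)\le\theta\},\qquad W_\theta=\{e\in E:\theta/(4n)\le\nu_e\le\theta\}.$$

If $A\in\mathcal S_\theta$, the edges of $A\setminus W_\theta$ have total value less than $\theta/4$. So $\nu(A\cap W_\theta)\ge\theta/4$. By Fact 2, some set $K_\theta$ meets every member of $\mathcal S_\theta$ and satisfies

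$$\theta\,\hat c(K_\theta)\le4(1+\ln|\mathcal S|)\sum_{e\in W_\theta}\hat c_e\nu_e .$$

We take $K_\theta=\emptyset$ when $\mathcal S_\theta=\emptyset$. Let $\nu'_e$ be the largest $\theta$ with $e\in K_\theta$, or $0$ if there is none. Each edge lies in at most $3+\log_2n$ of the sets $W_\theta$. Summing over $\theta$ gives the cost bound. ■

### 4.2. Sharing the Links

We now give each edge $e$ a set $D_e$ of nodes that rely on it. A set function $\pi$ measures the demand of such a set, and the edge is charged $\hat c_e\pi(D_e)$.

An example shows the difficulty. Suppose that many distant sites each have a link to a node $v$, and that a scenario cuts one of these sites, together with $v$, off the tree $T$. An expensive link from $v$ to the root repairs all these scenarios, but it would be charged for all the sites. Instead, a site can leave $v$ by the link through which another site enters. So demand that enters a set through links also brings links that cross its boundary. The proof below uses this observation for up to $k$ successive links.

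**Lemma 3.** *Let $\pi$ be a nonnegative, nondecreasing and subadditive function on the subsets of $V\setminus\{0\}$, with $\pi(\emptyset)=0$. Let $\mu\in\mathbb R_+^E$ satisfy*

$$\mu(\delta(S)\setminus F)\ge\pi(S)\qquad\text{for all simple }S\text{ and all }F\in\mathcal F. \tag{7}$$

*Then there are sets $D_e\subseteq V\setminus\{0\}$, $e\in E$, such that*

(i) *$\sum_e\hat c_e\,\pi(D_e)\le(17k\gamma)^k\,\hat c\mu$;*

(ii) *for every simple set $U$, every $F\in\mathcal F$ and every site $j\in U$, some edge $e\in\delta(U)\setminus F$ has $j\in D_e$.*

**Proof.** Let $\lambda=17k$ and $\mu^0=\mu$. For $i=0,\dots,k-1$, obtain $\mu^{i+1}$ from $\mu^i$ by Lemma 2. Then $\mu^0\le\mu^1\le\dots\le\mu^k$ and $\hat c\mu^i\le\gamma^i\hat c\mu$.

For $v\ne0$ and $\theta\in\Theta$, we define node sets $Z_i(v,\theta)$ and $D_i(v,\theta)$ recursively. We write $Z_i(S,\theta)=\bigcup_{v\in S}Z_i(v,\theta)$, and start with

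$$Z_0(v,\theta)=\{v\}.$$

Call a pair $(J,\theta)$, consisting of an interval and a level, *$i$-admissible* if $\pi(Z_i(J,\theta))\le\lambda^i\theta$. Set $D_i(0,\theta)=\emptyset$ and

$$D_i(v,\theta)=\bigcup\big\{Z_i(J,\theta'):\ v\in J,\ \theta'\le\theta,\ (J,\theta')\text{ is $i$-admissible}\big\}, \tag{8}$$

$$Z_{i+1}(v,\theta)=Z_i(v,\theta)\ \cup\bigcup_{e=uv\in E}D_i\big(u,\min\{\theta,\mu^{i+1}_e\}\big). \tag{9}$$

Both $D_i$ and $Z_i$ are nondecreasing in $\theta$. For $e=uv$, define

$$D_e=\bigcup_{i=0}^{k-1}\Big(D_i(u,\mu_e^{i+1})\cup D_i(v,\mu_e^{i+1})\Big).$$

**Claim 1.** $\pi(D_i(v,\theta))\le4\lambda^i\theta$.

Fix $\theta'$ in (8). Among the intervals that occur for this level, take one reaching farthest to the left and one reaching farthest to the right. All the intervals contain $v$, so these two cover the others. The sets contributed at level $\theta'$ therefore have a union of $\pi$-value at most $2\lambda^i\theta'$. Finitely many levels suffice to form (8), and the levels $\theta'\le\theta$ sum to at most $2\theta$. The claim follows by subadditivity.

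Claim 1 gives (i), since

$$\sum_e\hat c_e\pi(D_e)\le\sum_{i=0}^{k-1}8\lambda^i\gamma^{i+1}\hat c\mu\le8k\lambda^{k-1}\gamma^k\,\hat c\mu\le(\lambda\gamma)^k\,\hat c\mu .$$

**Claim 2.** *If $S$ is simple, $F\in\mathcal F$, and $\theta$ is a level with $\theta\ge\mu^i(\delta(S)\setminus F)$, then $\pi(Z_i(S,\theta))\le\lambda^i\theta$.*

For $i=0$ this is (7). Assume it for $i$, and let $\theta\ge\mu^{i+1}(\delta(S)\setminus F)$. Since $\mu^{i+1}\ge\mu^i$, we have $\pi(Z_i(S,\theta))\le\lambda^i\theta$.

Consider the term of (9) for an edge $e=uv$ with both ends in $S$. It is a union of sets $Z_i(J,\theta')$, where $u\in J$, $\theta'\le\theta$ and $(J,\theta')$ is $i$-admissible. If $J\subseteq S$, such a set lies in $Z_i(S,\theta)$. Otherwise $J$ contains an end $w$ of the block of $S$ containing $u$, and the set lies in $D_i(w,\theta)$.

Let $W$ be the set of ends of the blocks of $S$. For $e\in\delta(S)$, let $u_e$ be its end outside $S$. We have shown that

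$$Z_{i+1}(S,\theta)\subseteq Z_i(S,\theta)\ \cup\bigcup_{w\in W}D_i(w,\theta)\ \cup\bigcup_{e\in\delta(S)}D_i\big(u_e,\min\{\theta,\mu_e^{i+1}\}\big).$$

Now $|W|\le2k$ and $|F|\le k$. By Claim 1,

$$\pi(Z_{i+1}(S,\theta))\le\lambda^i\Big(\theta+8k\theta+4k\theta+4\mu^{i+1}(\delta(S)\setminus F)\Big)\le(12k+5)\lambda^i\theta\le\lambda^{i+1}\theta .$$

This proves Claim 2.

To prove (ii), fix $U$, $F$ and $j$. We build sets $S_0\subset S_1\subset\cdots$, each a union of blocks of $U$. Let $S_0$ be the block containing $j$. Given $S_i$, put

$$m_i=\mu^i(\delta(S_i)\setminus F).$$

The set $S_i$ is simple and contains the site $j$, so $\delta(S_i)\setminus F\in\mathcal S$. By Lemma 2, there is an edge

$$e_i=u_iv_i\in\delta(S_i)\setminus F,\qquad u_i\in S_i,\qquad\mu^{i+1}_{e_i}\ge m_i .$$

If $v_i\in U$, obtain $S_{i+1}$ by adding the block of $v_i$. Otherwise stop and put $s=i$. Since $U$ has at most $k$ blocks, $s\le k-1$. The last edge $e_s$ lies in $\delta(U)\setminus F$, and we show that $j\in D_{e_s}$.

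Let $\sigma_i=\min\{m_i,\dots,m_s\}$, so that $\sigma_0\le\dots\le\sigma_s$.

**Claim 3.** *For every $i\le s$ and every level $\theta\ge\sigma_i$,*

(a) *$j\in Z_i(J,\theta)$ for every block $J$ of $S_i$;*

(b) *$j\in D_i(u,\theta)$ for every $u\in S_i$.*

We first check that (a) implies (b). Choose $a\ge i$ with $m_a=\sigma_i$. Then

$$\theta\ge\mu^a(\delta(S_a)\setminus F)\ge\mu^i(\delta(S_a)\setminus F).$$

Let $J$ be the block containing $u$. Since $J\subseteq S_a$, Claim 2 applied to $S_a$ shows that $(J,\theta)$ is $i$-admissible. Hence $j\in Z_i(J,\theta)\subseteq D_i(u,\theta)$.

Statement (a) holds for $i=0$. Assume the claim for some $i<s$, and let $\theta\ge\sigma_{i+1}$ be a level. For the blocks of $S_i$, statement (a) carries over because $\theta\ge\sigma_i$ and $Z_{i+1}\supseteq Z_i$. The new block contains $v_i$. The level $\min\{\theta,\mu^{i+1}_{e_i}\}$ is at least $\sigma_i$, so (b) and (9) give

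$$j\in D_i\big(u_i,\min\{\theta,\mu_{e_i}^{i+1}\}\big)\subseteq Z_{i+1}(v_i,\theta).$$

This proves Claim 3.

Finally, $\mu_{e_s}^{s+1}\ge m_s=\sigma_s$. By (b), $j\in D_s(u_s,\mu^{s+1}_{e_s})\subseteq D_{e_s}$. ■

### 4.3. One Design for All Demands

We introduce a vector $z^I\in[0,1]^E$ for each $I\in\mathcal L$. We also introduce a variable $w_{I,S,F}\ge0$ for each $I\in\mathcal L$ and $(S,F)\in\mathcal C$ with $I\subseteq S$. Consider the system

$$
\begin{aligned}
\sum_{I\ni j}z^I(\delta(S)\setminus F)&\ge1&&\forall (S,F)\in\mathcal C,\ j\in S\cap N,&&(10)\\
\hat cz^I&\le\sum_{(S,F):\,I\subseteq S}w_{I,S,F}&&\forall I\in\mathcal L,&&(11)\\
\sum_{(I,S,F):\,e\in\delta(S)\setminus F}w_{I,S,F}&\le\beta\,\hat c_e&&\forall e\in E.&&(12)
\end{aligned}
$$

Inequalities (10) describe a fractional protection tree. Inequalities (11) charge the purchase made at $I$ to cuts that contain $I$. Inequalities (12) limit the total charge on each edge.

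**Lemma 4.** *System (10)–(12) is feasible for $\beta=2kL(17k\gamma)^k$.*

**Proof.** Let $\mathcal Z$ be the polytope of vectors $z$ with entries in $[0,1]$ that satisfy (10). Let $\mathcal K$ be the cone of pairs $(p,\nu)\in\mathbb R_+^{\mathcal L}\times\mathbb R_+^E$ such that

$$\nu(\delta(S)\setminus F)\ge p_I\qquad\forall(S,F)\in\mathcal C,\ I\in\mathcal L,\ I\subseteq S.$$

By Farkas' lemma, a given $z$ extends to a solution of (11)–(12) if and only if

$$\sum_Ip_I\,\hat cz^I-\beta\,\hat c\nu\le0 \tag{13}$$

for all $(p,\nu)\in\mathcal K$. Apply the minimax theorem to $\mathcal Z$ and the intersection of $\mathcal K$ with the unit cube. It then suffices to find, for each fixed $(p,\nu)\in\mathcal K$, some $z\in\mathcal Z$ satisfying (13).

Define

$$\pi(S)=\min\Big\{\sum_{I\in\mathcal L'}p_I:\ \mathcal L'\subseteq\mathcal L\text{ covers }S\cap N\Big\}.$$

This function is nondecreasing and subadditive, and $\pi(\emptyset)=0$. Let $\mu_e=\pi(N)$ for $e\in T$, and $\mu_e=2kL\nu_e$ for $e\notin T$. Since $\hat c$ vanishes on $T$, we have $\hat c\mu=2kL\,\hat c\nu$.

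We verify (7) for a simple set $S$ and a scenario $F$. If $\delta(S)\setminus F$ contains an edge of $T$, its $\mu$-value is at least $\pi(N)\ge\pi(S)$. Otherwise $(S,F)\in\mathcal C$. The set $S\cap N$ is a union of at most $2kL$ members $I$ of $\mathcal L$, and each has $p_I\le\nu(\delta(S)\setminus F)$. So (7) holds in this case too.

Take the sets $D_e$ of Lemma 3. For each $e$, choose a cover of $D_e\cap N$ attaining $\pi(D_e)$. Put $z^I_e=1$ if $I$ belongs to this cover, and $z_e^I=0$ otherwise. Lemma 1(i) and Lemma 3(ii) give (10). By Lemma 3(i),

$$\sum_Ip_I\,\hat cz^I=\sum_e\hat c_e\pi(D_e)\le\beta\,\hat c\nu ,$$

which is (13). ■

**Proof of Theorem 1.** Sample $T$ by Fact 1 and form $\mathcal L$ and $\mathcal C$. Minimize $\beta$ subject to (10)–(12). By Lemma 1, this linear program has size polynomial in the input size and $2^k$. By Lemma 4, its optimum satisfies $\beta\le2kL(17k\gamma)^k$.

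For each $I$, consider the sets $\delta(S)\setminus F$, $(S,F)\in\mathcal C$, whose $z^I$-value is at least $1/L$. They belong to $\mathcal S$. Fact 2 gives a set $K_I$ that meets all of them, with

$$\hat c(K_I)\le L(1+\ln|\mathcal S|)\,\hat cz^I .$$

For each $a\in T$, partition $V_a\cap N$ into at most $2L$ members of $\mathcal L$. Let $T_I$ be the set of tree edges whose partition contains $I$. Define

$$E_I=T_I\cup\bigcup_{e\in K_I\setminus T}C_e .$$

Let $j$ be a site. The sets $T_I$ with $j\in I$ cover $P_j$. The sum in (10) has at most $L$ terms, so $\bigcup_{I\ni j}K_I$ meets $\delta(S)\setminus F$ for every $(S,F)\in\mathcal C$ with $j\in S$. By Lemma 1(ii), we have a protection tree.

Now let $q$ be a requirement and $x\in\mathcal P(q)$. If $I\subseteq S\subseteq V\setminus\{0\}$, then $q(I)\le x(\delta(S)\setminus F)$ for every $F\in\mathcal F$. Hence (11) and (12) give

$$\sum_Iq(I)\,\hat cz^I\le\sum_{I,S,F}w_{I,S,F}\;x(\delta(S)\setminus F)\le\beta\,\hat cx .$$

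For the tree edges,

$$\sum_Iq(I)\,c(T_I)\le2L\sum_{a\in T}c_a\,x(\delta(V_a))=2L\sum_{e\in E}x_e\,d_T(e).$$

Since $c(E_I)\le c(T_I)+\hat c(K_I)$, we obtain

$$\sum_Iq(I)\,c(E_I)\le\big(2L+L(1+\ln|\mathcal S|)\beta\big)\sum_ex_e\big(c_e+d_T(e)\big).$$

By Fact 1, the expectation is $O(k^2\log^5n)\,(17k\gamma)^k\,cx$. As $\gamma=O(k\log^2n)$, this proves (6). ■

### 4.4. A Lower Bound

The loss must grow exponentially with $k$, even if the protecting sets need not come from a tree. The example uses the binary tree familiar from lower bounds for fault-tolerant reachability [4].

**Theorem 2.** *For every $k\ge2$ there is an instance with $n=O(2^k)$ and the following property. For every random choice of sets $H_j$ protecting $j$, $j\in N$, some $R\subseteq N$ satisfies*

$$\mathbb E\Big[c\Big(\bigcup_{j\in R}H_j\Big)\Big]\ge2^{(k-3)/2}\operatorname{opt}(R)>0.$$

**Proof.** Take a complete binary tree of depth $k-1$ with edges of cost zero. It has $m=2^{k-1}$ leaves. Join its top node to a new root $0$ by a *shared* edge of cost $\sqrt m$. Join each leaf to $0$ by a *free* edge of cost $0$ and by a *private* edge of cost $1$.

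For each leaf $j$, let $Q_j$ be its path to the top node. The scenario $F_j$ consists of the free edge of $j$ and the $k-1$ edges of the binary tree that leave $Q_j$.

After $F_j$ fails, only the shared edge and the private edge of $j$ leave $Q_j$. So $H_j$ contains one of them. Conversely, either of them, together with the edges of cost zero, protects $j$. Thus $\operatorname{opt}(\{j\})=1$, and the set of all leaves has optimum $\sqrt m$.

If some leaf $j$ has the shared edge in $H_j$ with probability at least $1/2$, take $R=\{j\}$. The expected cost is then at least $\sqrt m/2$. Otherwise let $R$ be the set of all leaves. The private edges then have expected cost at least $m/2$. In both cases the ratio is at least $\sqrt m/2=2^{(k-3)/2}$. ■

## 5. APPROXIMATION ALGORITHMS

Theorem 1 turns location problems into problems on a tree. For those we use the following result.

**Fact 3** [12]. *Consider a rooted tree with $t$ nodes, nonnegative edge costs, and disjoint groups of leaves. Suppose that given edge capacities allow each group, separately, to send one unit of flow to the root. Then one can find, in randomized polynomial time, a subtree containing the root and a leaf of each group, whose cost is $O(\log^2t)$ times the cost of the capacities. In particular, the group Steiner problem on a tree has an $O(\log^2t)$-approximation.*

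### 5.1. The Cut Formulation

**Theorem 3.** *From any solution of the linear relaxation of (1)–(5), one can compute an integer solution whose expected cost is larger by a factor of at most $O(\alpha\log^2(n+|M|))$. The algorithm is randomized and runs in time polynomial in the input size and $2^k$.*

**Proof.** Let $(x,y,o)$ be the fractional solution, and put

$$q(I)=\max_{i\in M}\sum_{j\in I}y_{ij}.$$

By (4), $x\in\mathcal P(q)$. Sample a protection tree.

View $\mathcal L$ as a rooted tree, and add a new top node with children $N$ and $\{0\}$. Put $E_{\{0\}}=\emptyset$. Give the edge above each set $I$ capacity $q(I)$ and cost $c(E_I)$, increased by $f_j$ if $I=\{j\}$. Below $\{j\}$, attach a leaf $(i,j)$ for each user $i$, by an edge of capacity $y_{ij}$ and cost $d_{ij}$. The leaves of a user form a group.

User $i$ can send one unit to the top node by sending $y_{ij}$ from each leaf $(i,j)$. By (3) and (6), the capacities have expected cost at most

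$$\alpha\,cx+\sum_jf_jo_j+\sum_{i,j}d_{ij}y_{ij}.$$

Apply Fact 3. Assign each user according to one of its selected leaves, and install $E_I$ for every selected set $I$. All concentrators in use are protected, and the cost is at most that of the subtree. ■

We next apply this to the formulation of [11]. There $G$ is complete, $|V|\ge3$, every node is a user, and $y_{jj}=1$ means that $j$ is a concentrator. The linear relaxation minimizes $cx+\sum_{i,j}d_{ij}y_{ij}$ over $0\le x,y\le1$, subject to $y_{00}=1$, $\sum_jy_{ij}=1$ for all $i$, and

$$y_{ij}+x_{ij}\le y_{jj}\qquad\forall i\ne j, \tag{14}$$

$$x(\delta(S))\ge2\sum_{j\in S}y_{ij}\qquad\forall S\subseteq V\setminus\{0\},\ i\in S. \tag{15}$$

**Corollary 1.** *If $d_{jj}=0$ for all $j$, this relaxation of the 2ECSSP has integrality gap $O(\log^9n)$, for arbitrary nonnegative link and assignment costs.*

**Proof.** Let $(x,y)$ be feasible, and fix $i\ne0$. Give the edges capacities $x$, and add an arc $(i,j)$ of capacity $2y_{ij}$ for each $j\ne i$. By (15), there is a flow of value $2$ from $i$ to $0$.

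Let $2y'_{ij}$ be the flow on arc $(i,j)$, and let $y'_{ii}=1-\sum_{j\ne i}y'_{ij}\ge0$. Deleting the arcs leaves a flow to $0$ with supply $2y'_{ij}$ at each node $j\neq 0$. Hence

$$x(\delta(S))\ge2\sum_{j\in S}y'_{ij}\qquad\forall S\subseteq V\setminus\{0\},$$

whether or not $i\in S$. Since $d_{ii}=0$, the assignment $y'$ costs no more than $y$.

Let $e\in\delta(S)$ have its end $j$ in $S$. By (14) and (15), $x_e\le y_{jj}\le x(\delta(S))/2$. Therefore

$$x(\delta(S)\setminus\{e\})\ge x(\delta(S))/2,$$

and this also holds for $e\notin\delta(S)$. So $(x,y')$ satisfies (4) when the scenarios are the single edges.

Apply Theorem 3 with $k=1$, $M=V\setminus\{0\}$, $f=0$ and $o=1$. In the resulting backbone, keep the 2-edge connected component of $0$. It contains every concentrator in use. Make all its nodes concentrators and assign them to themselves, at no cost. This is a solution of the 2ECSSP within the stated factor. ■

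### 5.2. Capacities and Multiple Homing

We now add the two features suggested in [11]. User $i$ has integer traffic $b_i\ge1$. It must be assigned to $h_i$ distinct concentrators, where $1\le h_i\le|N|+1$, and each of them receives its full traffic.

An integer capacity $u_e$ on edge $e$ costs $c_e\,g(u_e)$. The function $g$ is nondecreasing and concave on the nonnegative integers, and $g(0)=0$. After each scenario, the surviving capacities must carry the traffic of all concentrators to the root simultaneously. We minimize the sum of the opening, assignment and capacity costs. Let $h=\max_ih_i$ and $B=\sum_ih_ib_i$.

**Theorem 4.** *This problem has a randomized approximation algorithm with expected ratio $O(h\,\alpha\log^2(nB))$. Its running time is polynomial in the input size, $2^k$ and $B$.*

**Proof.** Sample a protection tree. For a set $A$ of user–concentrator pairs, let $b_A(I)$ be the traffic assigned to the sites of $I$. Let $\Phi(A)$ be the opening and assignment cost of $A$, plus

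$$\sum_{I\in\mathcal L}c(E_I)\,g(b_A(I)).$$

The functions $g$ and $\Phi$ are nondecreasing and subadditive.

The capacities $u_e=\sum_{I:\,e\in E_I}b_A(I)$ are feasible for $A$. Indeed, in each scenario, site $j$ can send its traffic along a surviving path in $\bigcup_{I\ni j}E_I$. By subadditivity, the resulting solution costs at most $\Phi(A)$.

Conversely, let $(A^*,u^*)$ be an optimal solution, of cost OPT. Put $q(I)=g(b_{A^*}(I))$ and $x_e=g(u_e^*)$. For all $S\subseteq V\setminus\{0\}$ and $F\in\mathcal F$,

$$x(\delta(S)\setminus F)\ge g\big(u^*(\delta(S)\setminus F)\big)\ge q(S\cap N).$$

So $x\in\mathcal P(q)$, and Theorem 1 gives $\mathbb E[\Phi(A^*)]\le\alpha\,\mathrm{OPT}$. It remains to minimize $\Phi$ approximately.

Suppose first that each user needs one concentrator, chosen from a list of allowed ones. We replace $g$ by cable types, as is usual in buy-at-bulk design [3]. For $s=0,\dots,\lceil\log_2B\rceil$, let

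$$g_s(b)=g(2^s)\,(1+b/2^s).$$

Then $g(b)\le g_s(b)$ for all $s$ and $b$. For $b\ge1$ and $s=\lceil\log_2b\rceil$, we also have $g_s(b)\le4g(b)$.

Build a tree with one copy of $I\in\mathcal L$ for each nonincreasing sequence of types along the path from $N$ down to $I$. The parent of a copy is obtained by deleting the last type. The copies of $N$, and one copy of $\{0\}$, are children of a new top node. Each $I$ has at most $2^{L+\lceil\log_2B\rceil}=O(nB)$ copies.

The edge above a copy of $I$ with last type $s$ costs $c(E_I)g(2^s)$, increased by $f_j$ if $I=\{j\}$. The edge above $\{0\}$ costs $f_0$. Below a copy of $\{j\}$ with types $(s_I)_{I\ni j}$, attach a leaf for each user $i$ allowed at $j$, by an edge of cost

$$d_{ij}+b_i\sum_{I\in\mathcal L:\ j\in I}c(E_I)\,g(2^{s_I})/2^{s_I}.$$

The leaves of a user form a group.

A group Steiner tree gives an assignment whose $\Phi$-value is no larger than its cost, since $g\le g_s$ and $g$ is subadditive. Conversely, given an assignment $A$, choose the type $\lceil\log_2b_A(I)\rceil$ for each $I$ with positive traffic. These types are nonincreasing along every path, and they give a group Steiner tree of cost at most $4\Phi(A)$. By Fact 3, the single-homing problem has an $O(\log^2(nB))$-approximation.

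For multiple homing, run $h$ rounds. In each round, every user that still needs a concentrator receives one, chosen among those it does not yet have. Such a user always has an unused concentrator in $A^*$. So each round has a feasible assignment contained in $A^*$, of value at most $\Phi(A^*)$. By subadditivity, the union of the rounds has value $O(h\log^2(nB))\,\Phi(A^*)$. Taking expectations completes the proof. ■

## 6. CONCLUSIONS

For link failure scenarios of bounded size, survivability can be separated from location at a polylogarithmic loss. The backbone is replaced by a random tree that depends only on the graph, the link costs and the scenarios. The same tree then serves for concentrator location, multiple homing and capacity installation. It also bounds the integrality gap of the cut formulation.

The best loss in Theorem 1 lies between $2^{\Omega(k)}$ and $(k\log n)^{O(k)}$. We do not know whether the exponent of $\log n$ can be made independent of $k$. Our proof also does not cover scenarios containing nodes of large degree, since one such failure can split a spanning tree into many pieces.
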